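# Non-contrastive learning finds the ground-truth features from random initialization, even in superposition

Claude

*Autonomous unpublished manuscript*

**Abstract.** Non-contrastive losses have many bad minima that are not collapsed. On sparse coding data, Pokle, Tian, Li and Risteski proved that training finds the true features from a warm start, and gave evidence that it fails from a random one. We prove that a random start suffices. We train a one-layer thresholded ReLU encoder with normalized rows by single-sample SGD, with a constant learning rate and a constant bias. There are no negative samples and no prediction head. Training recovers every feature in polynomial time, even when the dictionary is overcomplete. For isotropic data in dimension $p$ with $d\le p\operatorname{polylog}p$ incoherent features, up to $p/\operatorname{polylog}p$ features may be active at once. For arbitrary $d$, up to $\sqrt p/\operatorname{polylog}d$ may be active, and width $d\log d$ is a sharp threshold. Full-batch gradient flow, with the same loss and initialization, can miss every feature.

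## 1 Introduction

Non-contrastive methods such as BYOL (Grill et al., 2020) and SimSiam (Chen and He, 2021) train an encoder to agree on two views of an input. Nothing in the loss rewards it for telling different inputs apart. Much of the theory therefore asks why the encoder does not collapse.

Pokle et al. (2022) asked a more demanding question: does training find the *right* features? They chose a sparse coding model, where this has a precise meaning, and showed that the non-contrastive loss has many non-collapsed minimizers far from the ground truth. Their convergence theorem needs an identity dictionary and an initialization within $1/(10d)$ of it in every entry. Contrastive learning, in comparison, provably learns an orthonormal dictionary from a random start (Wen and Li, 2021). This suggested a real gap between the two families.

We show that non-contrastive training can learn the whole dictionary from a random start. It does so well beyond the range of the contrastive guarantee: there may be more features than dimensions, and almost linearly many may be active in each sample. The obstruction in the landscape is nevertheless real, because gradient flow can fail on an instance that SGD solves.

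## 2 Overview of Results

The data are $x=Mz+\xi\in\mathbb R^p$. The $d$ columns of $M$ are the features, on average $k$ entries of $z$ are nonzero, and $\xi$ is Gaussian noise.

### 2.1 Landscape analysis

We construct a well-conditioned incoherent dictionary on which gradient flow from a random start never brings any neuron near any feature (Theorem 1). A general recovery proof must therefore use more than the population gradient flow.

### 2.2 Training dynamics analysis

**Theorem (informal).** *Train $O(d\log d)$ randomly initialized neurons by SGD on the non-contrastive loss. After polynomially many steps, every feature has been learned by some neuron, in each of these cases:*

- *Gaussian amplitudes, isotropic covariance, $d\le p\operatorname{polylog}p$, and $k\le p/\operatorname{polylog}p$;*
- *Gaussian amplitudes, isotropic covariance, any $d$, and $k\le\sqrt p/\operatorname{polylog}d$;*
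- *Gaussian amplitudes, no isotropy, any $d$, and $k\le p^{3/8}/\operatorname{polylog}d$;*
- *$\pm1$ amplitudes, an orthonormal dictionary, and $k\le p^{1/4}/\operatorname{polylog}d$.*

The formal statement is Theorem 2, and Theorem 3 gives a matching lower bound on the width. The mechanism has three parts.

1. A random neuron rarely fires. When it first does, it jumps to the view that triggered it. Different neurons jump to different views.
2. The jump inflates the neuron's norm, which makes all its later steps tiny. From then on it follows the population gradient.
3. The features present in the memorized view compete, and the strongest one eliminates the rest.

Each neuron thus draws an almost uniformly random feature, and recovery becomes a coupon collector problem.

## 3 Related Work

**Contrastive learning.** Wen and Li (2021) prove feature recovery for an orthonormal dictionary with $k=\Theta(\log\log d)$. They use width $d^{1.01}$, polynomially many negative samples, and a bias schedule.

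**Non-contrastive learning.** Tian et al. (2021) and Ponce et al. (2025) study the dynamics of linear encoders. Wen and Li (2022) analyze a nonlinear encoder with a trained head on data with two features. Arbel et al. (2026) determine equilibria and their stability for unrestricted encoders with a linear head. Our loss, activation and evaluation metric come from Pokle et al. (2022). We know of no earlier guarantee, for either family, that recovers an overcomplete dictionary from a random start.

**Dictionary learning.** With independent latents, moment methods already give efficient recovery (Goyal et al., 2014; Barak et al., 2015). The question here is what gradient training does. Arora et al. (2015) analyze neural update rules for $d=O(p)$ and $k\lesssim\sqrt p/\log p$ after a spectral initialization. They list random initialization and sparsity beyond $\sqrt p$ as open directions. Random initialization is understood for orthogonal dictionaries (Gilboa et al., 2019; Bai et al., 2019). Ge and Ma (2017) and Qu et al. (2020) study overcomplete quartic landscapes.

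Chen et al. (2025) prove that a sparse autoencoder with an adaptive bias recovers random features at constant sparsity. Christie et al. (2026) prove that an iterative refinement procedure amplifies an initial preference for one atom. Our Lemma 4 is a monotonicity statement of a similar kind.

**Related mechanisms.** Automatic step-size decay in scale-invariant networks was analyzed by Arora et al. (2019). Ba et al. (2022) study feature learning by one large step. Ghosh et al. (2023) show that small batches align a single autoencoder neuron with individual data points.

## 4 Problem Setup

**Notation.** Let $N=\max\{p,d\}$ and $L=\log N$. All limits are as $N\to\infty$. Fix constants $c_0\ge1$ and $\alpha\in(0,1]$, and put $K=L^{c_0}$. The notation $\tilde O$ hides powers of $L$ that depend only on $c_0$ and $\alpha$. An event holds *with overwhelming probability* (w.o.p.) if it fails with probability $N^{-\omega(1)}$. We write $|\cdot|$ for the Euclidean norm, and $P_w=I-ww^\top$ for a unit vector $w$.

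**Data generating process.** The dictionary $M\in\mathbb R^{p\times d}$ has unit columns $M_1,\dots,M_d$, and

$$x=Mz+\xi,\qquad z_j=s_j\zeta_j,\qquad s_j\sim\mathrm{Bernoulli}(\kappa),\qquad \xi\sim\mathcal N(0,\Sigma_0).$$

All these variables are independent. The amplitudes $\zeta_j$ are either standard Gaussians or uniform signs. Let $k=\kappa d\ge1$ and $\Sigma=\mathbb E xx^\top=\kappa MM^\top+\Sigma_0$.

**Augmentation.** The two views are $a=Dx+\sigma g$ and $a'=D'x+\sigma g'$. Here $g,g'$ are independent standard Gaussian vectors. The masks $D,D'$ are diagonal with independent $\mathrm{Bernoulli}(\alpha)/\alpha$ entries, so $\alpha=1$ means no masking.

**Network architecture.** Neuron $i\in[m]$ has weight $v_i$ and direction $w_i=v_i/|v_i|$, as in weight normalization (Salimans and Kingma, 2016). Its output is

$$h_i(a)=\phi(\langle w_i,a\rangle),\qquad \phi(t)=\operatorname{sign}(t)(|t|-b)_+,\qquad b=20\sigma\sqrt L .$$

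**Learning algorithm and loss function.** The loss is $2-2\langle h(a),\mathrm{SG}(h(a'))\rangle$, where SG stops the gradient. We initialize $v_i\sim\mathcal N(0,N^{-2A}I/p)$ independently, for a constant $A$. Each step uses one fresh sample, shared by all neurons, and learning rate $1/2$. Every neuron is therefore updated by

$$v\leftarrow v+\frac{G}{|v|},\qquad G=\phi'(\langle w,a\rangle)\,\phi(\langle w,a'\rangle)\,P_wa. \tag{1}$$

## 5 Results

**Evaluation metric.** Following Pokle et al., we use the *minimum max-cosine* $\min_j\max_i|\langle w_i,M_j\rangle|$. It is close to one exactly when every feature has been learned.

**Assumption 1 (incoherence).** We have $\mu:=\max_{i\ne j}|\langle M_i,M_j\rangle|\le K/\sqrt p$ and $\|\Sigma\|\le Kk/p$. If $\alpha<1$, every entry of $M$ is also at most $K/\sqrt p$ in absolute value.

With small enough noise, this holds with high probability for independent uniformly random columns when $d\ge p$. Our results hold for every dictionary that satisfies it. We treat four scenarios, in which $C$ is a sufficiently large constant depending on $c_0$ and $\alpha$.

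| Scenario | Amplitudes | Further conditions | Sparsity | $\sigma$ |
|---|---|---|---|---|
| 1 | Gaussian | $\Sigma\propto I$, $\alpha=1$, $d\le Kp$ | $k\le p/L^C$ | $K^{-4}L^{-20}$ |
| 2 | Gaussian | $\Sigma\propto I$, $\alpha=1$ | $k\le p^{1/2}/L^C$ | $p^{-1/4}L^{-4}$ |
| 3 | Gaussian | none | $k\le p^{3/8}/L^C$ | $p^{-1/4}L^{-4}$ |
| 4 | signs | $M^\top M=I$ | $k\le p^{1/4}/L^C$ | $p^{-1/4}L^{-4}$ |

**Remark 1.** Isotropy does not restrict the dictionary. A learner who knows the data covariance can add independent $\mathcal N(0,\|\Sigma\|I-\Sigma)$ noise to $x$ before forming the views. This makes the covariance isotropic and changes neither $M$ nor $\|\Sigma\|$.

### 5.1 Landscape analysis

**Theorem 1 (gradient flow can miss every feature).** *Let $p=d$ be a large fourth power, $\Sigma_0=0$ and $\alpha=1$. There is a dictionary satisfying Assumption 1 with the following property. In Scenario 3 with $m\le N^2$, gradient flow on the population loss satisfies, w.o.p.,*

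$$\max_{i,j}|\langle w_i(t),M_j\rangle|\le3p^{-3/8}\qquad\text{for all }t\ge0 .$$

A random neuron sees almost only the covariance of the data. It is drawn into the leading eigenspace, which here contains no feature. The proof is in Appendix A.

### 5.2 Training dynamics analysis

In the next two theorems, $A$ is any sufficiently large constant, $A'\ge5A$ and $\varepsilon>0$ are constants, and SGD runs for $T=\lceil N^{A'}\rceil$ steps.

**Theorem 2 (recovery from random initialization).** *Suppose that Assumption 1 and one of Scenarios 1–4 hold, and that*

$$\frac{(1+\varepsilon)\,d\log d}{1-e^{-k}}\le m\le N^2 .$$

*With probability $1-o(1)$, after $T$ steps every $j\in[d]$ has a neuron $i(j)$ and a sign $\varsigma_j$ with*

$$|w_{i(j)}-\varsigma_jM_j|=\tilde O(\sqrt{k/p})=o(1).$$

*For a fresh sample $x$, w.o.p. and for all $j$, we then have $h_{i(j)}(x)=0$ if $z_j=0$, and $|h_{i(j)}(x)-\varsigma_jz_j|\le2b=o(1)$ otherwise.*

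The sparsity in Scenario 1 is optimal up to logarithms, since $x$ does not determine $z$ once more than $p$ features are active. Scenario 3 includes the instance of Theorem 1.

**Theorem 3 (the width is sharp).** *Suppose that Assumption 1 and one of Scenarios 2–4 hold, that $k\ge L^2$, and that $m\le(1-\varepsilon)d\log d$. With probability $1-o(1)$, the minimum max-cosine after $T$ steps is $o(1)$.*

The proofs are in Appendix B. Below sparsity $\sqrt p$, the threshold shrinks all the large correlations at the same absolute rate, so only the largest survives. Above $\sqrt p$, worst-case bounds on the interference between features are too weak. We instead remove the winning feature and observe that the remaining interference is an odd Lipschitz function of a Gaussian vector. It therefore concentrates near zero along the whole trajectory.

## 6 Conclusion

In the sparse coding model, non-contrastive training needs no warm start, prediction head or negative samples to learn all the features. Independent first updates supply the diversity among neurons, at the cost of a logarithmic factor in width.

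Several limitations remain. The exponent in the running time is an absolute constant, but it is very large and we have not optimized it. Relative to the convergence theorem of Pokle et al., we add Gaussian noise to the views, share the weights of the two branches, differentiate through the normalization, and use single samples and a small initialization. Masking is covered only for dictionaries with small entries, and sign amplitudes only for orthonormal dictionaries. We also do not cover normalization of the encoder's *output*, which their experiments use and which couples the neurons.

---

# Supplementary Material

**Conventions.** Put $\nu=\sqrt{k/p}$. Assumption 1 gives $\kappa\le\kappa\|M\|^2\le K\nu^2$, and hence $d\ge N/K$. The constant $C$ is chosen last, so every $\tilde O(\nu)$ term below is at most $\sigma/L^{10}$. *Negligible* means $O(N^{-20})$. All integrands have polynomially bounded second moments, so events of probability $N^{-\omega(1)}$ contribute $N^{-\omega(1)}$ to expectations.

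For a unit vector $w$, write $u=M^\top w$, $y=\langle w,x\rangle$ and $y_{-j}=y-z_ju_j$. Let $\zeta$ be an independent amplitude and $g_0$ a standard normal variable. Define

$$f(t)=\mathbb E\phi(t+\sigma g_0),\quad q=f',\quad q_0=q(0)=N^{-200+o(1)},\quad \psi=ff',\quad\chi(t)=t-\psi(t).$$

Elementary properties of these functions are proved in Appendix C. Since $P_wg$ is independent of $\langle w,g\rangle$, the mean of $G$ in (1) is

$$\Gamma(w)=\kappa P_wU(w),\qquad U(w)=\kappa^{-1}\mathbb E\big[f'(\langle w,Dx\rangle)f(\langle w,D'x\rangle)Dx\big].$$

The field $\Gamma$ is odd. For a fixed unit vector $e$ and a fixed $J\subseteq[d]$, Bernstein's inequality, with amplitudes truncated at $L$, gives w.o.p.

$$\Big|\Big\langle e,\;x-\sum_{j\in J}z_jM_j\Big\rangle\Big|\le\tilde O(\nu)+L^3\max_{j\notin J}|\langle e,M_j\rangle|. \tag{2}$$

If $\alpha<1$, it follows that $|x|_\infty=\tilde O(\nu)$ w.o.p. Given such an $x$, Hoeffding's lemma shows that

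$$\langle e,(D-I)x\rangle\ \text{ is centered and sub-Gaussian with scale }\tilde O(\nu). \tag{3}$$

## A LANDSCAPE ANALYSIS

**Proof of Theorem 1.** Split $[p]$ into $p^{1/4}$ blocks of size $p^{3/4}$. Let $J$ be the orthogonal projection that averages within blocks, and take

$$M=(1+p^{-3/4})^{-1/2}(I+J)^{1/2}.$$

The columns are unit vectors, $\mu\le p^{-3/4}$ and $\|M\|^2\le2$, so Assumption 1 holds.

Gradient flow moves each direction along $\Gamma$, up to a constant change of time. By Lemma 8,

$$\Gamma(w)=\kappa Q\,P_w\sum_j(1+\delta_j)u_jM_j,\qquad\delta_j=(1-\kappa)\pi_j/Q .$$

If $|u|_\infty\le\sigma/L^2$, then Lemma 7(b) and (13) give $|\pi_j|\le\tilde O(u_j^2/\sigma^2)\,\mathbb E\psi'(y_{-j})$. Since $Q\ge(1-\kappa)\mathbb E\psi'(y_{-j})$, we get $\delta:=\max_j|\delta_j|=\tilde O(\sqrt p\,|u|_\infty^2)$.

After a change of time, a positive multiple $\bar u$ of $u$ solves

$$\bar u'=J\bar u+(I+J)(\delta_j\bar u_j)_j .$$

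Put $\rho=|J\bar u|/|\bar u|$ and $\iota=|\bar u-J\bar u|_\infty/|\bar u|$. Then $|u|_\infty\le2(p^{-3/8}\rho+\iota)$. Initially $\rho\ge p^{-3/8}/4$ and $\iota\le L/\sqrt p$ w.o.p.

As long as $\rho\ge p^{-3/8}/8$ and $\iota\le L^2/\sqrt p$, we have $\delta=\tilde O(p^{-1/4}\rho^2+p^{-1/2})$. Thus $\delta=o(\rho)$ and $\delta\le p^{-1/5}$. Moreover $(\log|J\bar u|)'=1\pm2\delta/\rho$ and $(\log|\bar u|)'=\rho^2\pm2\delta$, so

$$\rho'=\rho(1-\rho^2+o(1)),\qquad \iota'\le-(\rho^2-4\delta)\iota+2\delta p^{-3/8}.$$

Hence $\rho$ increases to $0.9$ in time $O(L)$ and never drops below $0.9$ again. The second inequality then gives $\iota\le3L/\sqrt p$ at all times. Neither condition is ever violated, and $|u|_\infty\le3p^{-3/8}$ forever. A union bound over the neurons completes the proof. ∎

## B TRAINING DYNAMICS

### B.1 The first firing

A neuron *fires* when both $|\langle w,a\rangle|$ and $|\langle w,a'\rangle|$ exceed $b$. It does not move before it first fires.

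Consider a draw $(z,\xi,D,g)$. Let $S$ be the support of $z$ and $s=|S|$. Define scores and a gap by

$$X_j=|z_j|,\quad\gamma=L^{-2}\qquad\text{(Gaussian amplitudes)},$$
$$X_j=s_j|z_j+\sigma\langle M_j,g\rangle|,\quad\gamma=\sigma L^{-2}\qquad\text{(signs)}.$$

In both cases the scores are i.i.d. An index $j\in S$ is a *candidate* if $X_j\ge(1-2\gamma)\max_iX_i$. The draw is *regular* if $s\ge1$ and $|X|^2\ge s/L^2$. It has *label* $j$ if it is regular and $j$ is its only candidate.

**Lemma 1 (first firing).**

*(a) Given its size $n$, the candidate set of a draw is uniformly distributed, and $\mathbb E(n-1)_+=o(1)$. Each label has probability at least $(1-e^{-k}-o(1))/d$. If $k\ge L^2$, the draw is regular w.o.p.*

*(b) The following holds w.o.p. over the initialization. With probability $1-o(1)$, the neurons first fire at distinct steps, all before step $N^{401}$. Each neuron can be assigned a draw, called its* seed*, whose view $\tilde a$ satisfies $P_w\tilde a=P_wa$ at the first firing. List the seeds in order of firing. Given the earlier history, each seed is within total variation $O(N^{-20})$ of a law with density $1+o(1)$, uniformly, relative to an unconditioned draw. Events that hold w.o.p. for a draw also hold w.o.p. for a seed.*

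*Proof.* (a) Uniformity follows from exchangeability. Condition on $S\neq\emptyset$ and take $j\in S$.

For Gaussian amplitudes, a candidate $j$ becomes the maximizer when $\zeta_j$ is divided by $1-2\gamma$. For signs, w.o.p. it becomes the maximizer when the standard normal $z_j\langle M_j,g\rangle$ is increased by $4L^{-2}$. On $[-10\sqrt L,10\sqrt L]$, either change multiplies the normal density by $1+o(1)$, and the remaining mass is negligible.

So $j$ is a candidate with probability at most $(1+o(1))/s$. Since $n\ge1$, this gives $\mathbb E(n-1)=o(1)$. The other claims follow from $\Pr(S=\emptyset)\le e^{-k}$ and the lower tails of the binomial and $\chi^2$ laws.

(b) W.o.p., all $|\langle w_i,M_j\rangle|$ and all $|\langle w_i,w_{i'}\rangle|$ with $i\ne i'$ are initially at most $L/\sqrt p$. Given $x,D,D'$, a neuron fires with probability $q(\langle w,Dx\rangle)\,q(\langle w,D'x\rangle)\ge q_0^2$. By (2) and (3), both arguments are $\tilde O(\nu)$ w.o.p. By (12), the product is then $(1+o(1))q_0^2$. In particular, every neuron fires within $N^{401}$ steps w.o.p.

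Define the seed by replacing $\langle w,g\rangle$ in the firing draw by a fresh normal variable. Since $P_wg$ is independent of firing, the seed has density $1+o(1)$ outside an event of probability $N^{-\omega(1)}$. Its density is at most $q_0^{-2}$ everywhere, so overwhelming probabilities are preserved.

Two standard normals with correlation $o(1)$ both exceed $b/\sigma-1$ in absolute value with probability at most $q_0^{2-o(1)}$. Hence two unmoved neurons fire together with probability at most $q_0^3$. At the next step where an unmoved neuron fires, the conditional probability of a double firing is $O(m^2q_0)$. Up to this error, the law of the new seed is a mixture of the laws just described. ∎

Write $g$ for the Gaussian vector of the seed. By (2), (3) and standard tail bounds, every seed satisfies w.o.p.

$$\begin{gathered}s\le2k+L^2,\qquad |z|_\infty,\ |M^\top g|_\infty\le L,\qquad|\langle w,\tilde a\rangle|\le2\sigma L,\\ |P_w\tilde a|=(1+o(1))\sigma\sqrt p,\qquad\langle M_j,P_w\tilde a\rangle=z_j+\sigma\langle M_j,g\rangle+\tilde O(\nu).\end{gathered}\tag{4}$$

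The norm estimate uses $|Dx|^2=\tilde O(k)=o(\sigma^2p)$. The last identity also holds for $\tilde a$ in place of $P_w\tilde a$.

### B.2 Reduction to a differential equation

A *trajectory* is a continuous, piecewise smooth curve on the unit sphere with $|\dot w-\Gamma(w)|\le N^{-500}$. It *starts at a seed* if it begins within negligible distance of $\pm P_w\tilde a/|P_w\tilde a|$, where $w$ is the neuron's initial direction.

**Lemma 2 (tracking).** *With probability $1-o(1)$, every neuron's final direction is within negligible distance of the endpoint of a trajectory that starts at its seed and has duration at least $N^{500}$.*

*Proof.* W.o.p. $|G|\le N^2$ at all steps. At the first firing, the Gaussian hazard rate bound shows that $|\phi(\langle w,a'\rangle)|\ge N^{-4}$, except with probability $\tilde O(N^{-4}/\sigma)\le N^{-3}$. So, with probability $1-o(1)$, every neuron has $N^{A-5}\le|v|\le N^{A+3}$ after this step, and its direction is as claimed.

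Afterwards put $\eta_t=|v_t|^{-2}$. Since $G_t\perp v_t$,

$$|v_t|^4\le|v_{t+1}|^4\le|v_t|^4+3N^4,\qquad w_{t+1}=w_t+\eta_tG_t+O(\eta_t^2N^4).$$

Hence $(2N^2\sqrt T)^{-1}\le\eta_t\le N^{10-2A}$, and $\sum_t\eta_t\ge\sqrt T/(4N^2)\ge N^{2A}$.

Group the steps into blocks of $n=\lceil N^A\rceil$. Within a block, $\eta_t$ changes by a factor $1+o(1)$ and $w$ moves by $O(N^{12-A})$. Truncate $G_t$ at norm $N^2$ and apply Azuma's inequality to each coordinate. W.o.p., in every block,

$$\Big|\sum\eta_t(G_t-\Gamma(w_t))\Big|\le N^3n^{-1/2}\sum\eta_t .$$

By Lemma 7(a), $\Gamma$ is $N^{10}$-Lipschitz. Join consecutive block endpoints by great-circle arcs, each traversed in time $\sum\eta_t$. The velocity differs from $\Gamma$ by at most $N^{-A/3}$, which suffices for $A\ge1500$. ∎

### B.3 Scenarios 2–4

Set $\beta=\sigma/L^4$ and $\delta=\gamma\sigma/L^6$. Let $S$ be a set of size $1\le s\le2k+L^2$. In these scenarios,

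$$\|M_S^\top M_S-I\|\le s\mu\le L^{-10},\qquad \sqrt s\,b\le L^{-10}.$$

Write $x_B=x-M_Sz_S$ for the background part of a fresh sample, and define

$$Y=\langle w,x_B\rangle,\qquad\Delta(t)=\mathbb E[\zeta\chi(\zeta t+Y)].$$

The odd function $\Delta$ depends on $w$, but it is the same for all features in $S$.

**Lemma 3 (drift).** *Suppose that $|u_j|\le\beta$ for all $j\notin S$.*

*(a) We have $\big|U-\sum_{j\in S}(u_j-\Delta(u_j))M_j\big|=\tilde O(\nu\sqrt s)$.*

*(b) There is a scalar $\theta$ such that, for all $i\in[d]$,*

$$\langle M_i,U\rangle=\mathbf 1_{i\in S}\big((1+\theta)u_i-\Delta(u_i)\big)\pm\delta .$$

*(c) For $t\ge0$, we have $\frac18\min\{t,b\}-\delta\le\Delta(t)\le2b$. For $t\ge L^3b$, we have $\Delta(t)=b\,\mathbb E|\zeta|+o(\gamma b)$.*

*Proof.* By (2), $|Y|\le\sigma$ w.o.p. Let $H$ be the event $z_S\neq0$, so $\Pr(H)\le s\kappa$. Off $H$, the preactivations are at most $b/2$ w.o.p., and their contribution is negligible by Lemma 7(a).

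*Masks.* Fix $x$ and a unit vector $e$. By (3) and Taylor's theorem,

$$\mathbb E_{D'}f(\langle w,D'x\rangle)=f(y)+\tilde O(\nu^2/\sigma),\qquad\mathbb E_Df'(\langle w,Dx\rangle)=f'(y)+\tilde O(\nu^2/\sigma^2),$$
$$\mathbb E_D\big[f'(\langle w,Dx\rangle)\langle e,(D-I)x\rangle\big]=\tilde O(\nu^2/\sigma).$$

For $|y|\ge2b$ these errors are negligible, even after multiplication by $|y|$. Otherwise $|f(y)|\le2b$. So the integrand of $\kappa\langle e,U\rangle$, averaged over masks, equals

$$\psi(y)\langle e,x\rangle+\tilde O\big(\nu^2+\nu^2|\langle e,x\rangle|/\sigma\big).$$

Also $\mathbb E[\mathbf 1_H|\langle e,x\rangle|]\le\kappa\big(|M_S^\top e|_1+\tilde O(s\nu)\big)$. Therefore

$$\langle e,U\rangle=\kappa^{-1}\mathbb E[\psi(y)\langle e,x\rangle]+\tilde O\big(s\nu^2+\nu^2|M_S^\top e|_1/\sigma\big).\tag{5}$$

There is no error if $\alpha=1$. We have $|M_S^\top e|_1\le2\sqrt s$ for every $e$, and $|M_S^\top M_i|_1\le2$.

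*Features in $S$.* For $j\in S$, we have $y_{-j}=Y$ except with probability $s\kappa$. Since $|\chi|\le2b$,

$$\kappa^{-1}\mathbb E[\psi(y)z_j]=u_j-\mathbb E[\zeta\chi(\zeta u_j+y_{-j})]=u_j-\Delta(u_j)+\tilde O(s\nu^2\sigma).\tag{6}$$

The terms with $j\ne i$ contribute at most $\mu\cdot O(\sqrt s+sb)=\tilde O(\nu)$ to $\langle M_i,U\rangle$. In Scenario 4 they contribute zero.

*Background.* The vector $x_B$ is centered and independent of $z_S$, so we may subtract $\psi(y-Y)$ from $\psi(y)$. Since $\psi'=\tilde O(1)$,

$$\kappa^{-1}\big|\mathbb E[\psi(y)\langle e,x_B\rangle]\big|\le\tilde O(s)\,\mathbb E|Y\langle e,x_B\rangle|+N^{-10}=\tilde O(s\nu^2).\tag{7}$$

Equations (5)–(7) prove (a). They also prove (b) with $\theta=0$ in Scenarios 3 and 4. Indeed, the total errors there are $\tilde O(\nu+k^2/p)$ and $\tilde O(k^2/p+\nu^2/\sigma)$ respectively, and each is at most $\delta$ for large $C$.

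In Scenario 2 we improve (7). The proof of Lemma 8 gives

$$\kappa^{-1}\mathbb E[\psi(y)x_B]=\frac{Q\|\Sigma\|}{\kappa}w-QM_Su_S+(1-\kappa)\sum_{j\notin S}\pi_ju_jM_j .$$

Splitting on $H$ and using (13), we get $Q=\tilde O(s\kappa)$ and $|\pi_j|=\tilde O(s\kappa u_j^2/\sigma^2)$ for $j\notin S$. Now $\kappa|u|^2\le K\nu^2$ and $\mu/\sigma^2=\tilde O(1)$. So the inner product of the last sum with $M_i$ is at most

$$\beta\max_{j\notin S}|\pi_j|+\mu\beta\sum_{j\notin S}|\pi_j|=\tilde O(s\nu^2\sigma).$$

The first two terms contribute $\theta u_i+\tilde O(\nu)$ for $i\in S$, where $\theta=Q\|\Sigma\|/\kappa-Q$. For $i\notin S$ they contribute $\tilde O(s\nu^2\sigma+\nu)$. The total error is $\tilde O(\nu+\sigma k^2/p)\le\delta$.

*Part (c).* By symmetry, $\Delta(t)=\mathbb E[|\zeta|\chi(|\zeta|t+Y)]$. Put $r=|\zeta|t$. Lemma 7(a) shows that, up to negligible errors, $\mathbb E_Y\chi(r+Y)$ equals $r$ if $r\le b/4$, is at least $\frac14\min\{r,b\}$ if $r\ge b/4$, and equals $b$ if $r\ge2b$. The first claim follows because $\mathbb E\min\{\zeta^2,|\zeta|\}\ge\frac12$.

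For $t\ge L^3b$, the event $r<2b$ is impossible with sign amplitudes. With Gaussian amplitudes it contributes $O(bL^{-6})$. ∎

**Lemma 4 (competition).** *Let a trajectory start at a regular seed satisfying (4). At all times after $N^3$, every non-candidate $j$ has $|u_j|=o(1)$. If the seed has label $j_0$, then at these times $w$ is within $\tilde O(\nu)$ of $\pm M_{j_0}$.*

*Proof.* Rescale time by $\kappa$, so that $\dot w=U-\lambda w$ up to a negligible error, with $\lambda=\langle w,U\rangle$. Let $S$ be the support of the seed, let $\Pi$ project onto the span of $M_S$, and put

$$\rho=|\Pi w|,\qquad u_*=|u|_\infty,\qquad r_j=|u_j|/u_* .$$

We have $1/(\sigma\sqrt p)=\sigma L^8$. So (4) and regularity give, at time zero, $\rho\ge L^6b\sqrt s$ and $|u_j|\le\beta/10$ for $j\notin S$. They also give $r_j<1-\gamma$ for every non-candidate.

*Step 1: the background stays small.* Suppose that $|u_j|\le\beta$ off $S$ and that $\rho\ge L^6b\sqrt s$. Lemma 3(a) and (c) give $|U-\Pi w|\le s\mu\rho+5b\sqrt s\le\rho/L^5$. Therefore

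$$\lambda=\rho^2\pm L^{-5},\qquad\dot\rho=\rho(1-\rho^2\pm3L^{-5}).$$

So $\rho$ increases to $0.99$ in time $O(L)$ and then stays at least $0.99$. We have $\lambda\ge-L^{-5}$ before that time and $\lambda\ge\frac12$ after it.

For $j\notin S$, Lemma 3(b) gives $\dot u_j=-\lambda u_j\pm2\delta$. Hence $|u_j|\le\beta/5+O(L\delta)<\beta$. Both suppositions therefore hold forever. In particular, $u_*\ge\rho/(2\sqrt s)\ge L^5b$ at all times.

*Step 2: weaker features lose.* For $j\in S$, the scalar $1+\theta-\lambda$ cancels in the ratio $r_j$. Almost everywhere,

$$u_*\dot r_j=r_j\Delta(u_*)-\Delta(|u_j|)\pm4\delta .$$

Suppose that $r_j\le1-\gamma$. If $|u_j|\ge L^3b$, Lemma 3(c) bounds the right side by $-\gamma b/2$. If $|u_j|<L^3b$, then $r_j\Delta(u_*)\le2L^{-2}\min\{|u_j|,b\}$, so the right side is at most $-\frac19\min\{|u_j|,b\}+5\delta$. Thus

$$r_j\le1-\gamma\ \text{ and }\ |u_j|\ge60\delta\quad\Longrightarrow\quad\dot r_j\le-\delta .$$

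A non-candidate therefore never reaches $r_j=1-\gamma$. Moreover, if $u_*\ge c$ from some time on, then $r_j\le60\delta/c$ from $1/\delta$ time units later on. Taking $c=L^5b$ proves the first claim.

*Step 3: convergence.* Let the label be $1$, so that $u_*=|u_1|$ at all times. Once $\rho\ge0.99$ and all other ratios in $S$ are at most $60\delta/c$,

$$0.97\le|u_S|^2\le u_*^2\big(1+s(60\delta/c)^2\big)\le u_*^2(1+0.01/c^2).$$

This improves the lower bound $c$ to $\min\{2c,\frac12\}$. After $O(L)$ such rounds, $|u_1|\ge\frac12$ and $|u_j|\le\beta$ for all $j\neq1$, permanently.

Now apply Lemma 3(a) with $S=\{1\}$. The vector $w^\perp=w-u_1M_1$ satisfies $\dot w^\perp=-\lambda w^\perp+\tilde O(\nu)$ with $\lambda\ge\frac12$. After a further time $O(L)$, we have $|w^\perp|=\tilde O(\nu)$. In the original time scale, all of this takes $O(L/(\kappa\delta))\le N^3$. ∎

### B.4 Scenario 1: nearly linear sparsity

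Here $\|M\|\le K$ and $p=N^{1-o(1)}$. Since $\Sigma\propto I$, Lemma 8 gives

$$\Gamma(w)=\kappa(1-\kappa)P_w\sum_j\pi_ju_jM_j.\tag{8}$$

**Lemma 5 (coefficients).** *Suppose that $|u_j|\le p^{-1/3}$ for all $j\neq1$.*

*(a) If $|u_1|\le p^{-1/12}$, then $\pi_j=\Omega u_j^2(1+\tilde O(u_j^2))$ for all $j$, where $\Omega=\frac12\mathbb E\psi'''(y)\ge q_0^2/3$.*

*(b) For every value of $u_1$, there is $V\ge q_0^2$ such that $Vu_1^2\le\tilde O(1)\,\pi_1$ and $|\pi_j|=\tilde O(Vu_j^2)$ for $j\ne1$.*

*Proof.* Let $t_0=\sigma/L^2$. We use Lemma 7(b) and (13) throughout.

(a) By (2), all arguments below lie in $[-t_0,t_0]$ w.o.p. On that interval, $\psi'''\ge q_0^2$ and $|\psi^{(5)}|=\tilde O(q_0^2)$. By Taylor's theorem and symmetry, both $\mathbb E\psi'''(y)$ and $\mathbb E\psi'''(y_{-j}+\sqrt\tau\zeta u_j)$ equal $\mathbb E\psi'''(y_{-j})+\tilde O(q_0^2u_j^2)$. Substitute this into (13).

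(b) Put $V=\mathbb E\psi'(y_{-1}+\zeta u_1)$. By (2), $|y_{-1}|=\tilde O(\nu+p^{-1/3})$ w.o.p. For $j\neq1$, the arguments in (13) lie within $t_0$ of $z_1u_1$ w.o.p. The function $\log\psi'$ is $t_0^{-1}$-Lipschitz and is minimized at zero. Hence

$$|\pi_j|\le\tilde O(u_j^2)\,\mathbb E\psi'(z_1u_1)\le\tilde O(u_j^2)\,\mathbb E\psi'(\zeta u_1)=\tilde O(Vu_j^2).$$

If $|u_1|\le t_0/L$, then $V=O(q_0^2)$, and (13) gives $\pi_1\ge q_0^2u_1^2/3$. Otherwise $V\ge q_0^2(1+c\,t_0^2/L^2)$ for an absolute constant $c>0$, whereas $\mathbb E\psi'(y_{-1})\le q_0^2(1+\tilde O(\nu+p^{-1/3}))$. For large $C$, their difference $\pi_1$ is at least $V/\tilde O(1)$. ∎

We also need a theorem of Tropp (2008), stated as Theorem 3.2 in Candès and Plan (2009). Let $M$ have unit columns, let $S$ contain each index independently with probability $\kappa$, and suppose that $\kappa\|M\|^2\le\frac14$. Then, for $n=2\log d$,

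$$\big(\mathbb E\|M_S^\top M_S-I\|^n\big)^{1/n}=O\big(\mu\log d+\sqrt{\kappa\|M\|^2\log d}\big).$$

In our case the right side is $o(1)$. By Markov's inequality, $\|M_S\|^2\le2$ w.o.p.

**Lemma 6 (convergence at nearly linear sparsity).** *A seed has the following property w.o.p. If it has label $j_0$, then every trajectory that starts at it is within $\tilde O(p^{-2/3})$ of $\pm M_{j_0}$ at all times after $N^{404}$.*

*Proof.* By Lemma 1(b) we may work with an unconditioned draw, and by a union bound we may fix $j_0=1$. Condition on a support $S\ni1$ with $s\le2k+L^2$ and $\|M_S\|^2\le2$. Condition also on $z_1=Z$, with $|Z|\in[1/L,L]$. Since $\Gamma$ is odd, we may assume that $Z>0$ and that the trajectory starts with the sign $+$.

We do not condition on the label. Thus $\tilde a-ZM_1$ is a centered Gaussian vector with covariance at most $4I$.

*Step 1: an auxiliary flow without feature 1.* Let $\ell'=\ell^3$ with $\ell(0)=(1-\gamma)Z$, and put

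$$\tau_*=\frac1{2(1-\gamma)Z^2}\le L^2.$$

Then $\ell(\tau_*)=L\ell(0)\le L^2$ and $\int_0^{\tau_*}\ell^2=\log L$. Put $\ell_j=\ell$ for $j\in S\setminus\{1\}$, and $\ell_j=\sqrt\sigma$ for $j\notin S$. Let $T_j(t)$ be the cube of $t$ clipped to $[-\ell_j,\ell_j]$, and let $T_1=0$. On $[0,\tau_*]$, define

$$\hat v'=F(\hat v):=\sum_jT_j(\langle M_j,\hat v\rangle)M_j,\qquad\hat v(0)=\tilde a-ZM_1 .$$

For any $v,\hat v$, we have $F(v)-F(\hat v)=M\operatorname{diag}(h)M^\top(v-\hat v)$ with $h_1=0$ and $0\le h_j\le3\ell_j^2$. Splitting the indices into $S$ and its complement gives, for every such $h$ and every $i$,

$$\|M\operatorname{diag}(h)M^\top\|\le6\ell^2+3K^2\sigma,\tag{9}$$

$$\Big|\sum_{j\ne i}h_j\langle M_j,M_i\rangle M_j\Big|\le3\sqrt2\,\ell^2\mu\sqrt s+3K^2\sigma\le4K^2\sigma.\tag{10}$$

By (9), the Grönwall factor on $[0,\tau_*]$ is at most $2L^6$. In particular, $|\hat v|$ stays within a factor $3L^6$ of $\sigma\sqrt p$.

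*Step 2: the interference concentrates.* The coordinates $\hat u_i=\langle M_i,\hat v\rangle$ satisfy

$$\hat u_i'=T_i(\hat u_i)+e_i,\qquad e_i=\sum_{j\ne i}\langle M_i,M_j\rangle T_j(\hat u_j).$$

At each time, $e_i$ is an odd function of $\hat v(0)$, so it has mean zero. By (10) and the Grönwall bound, it is $8K^2L^6\sigma$-Lipschitz in $\hat v(0)$. Gaussian concentration bounds its sub-Gaussian norm by $O(K^2L^6\sigma)$. By the triangle inequality for this norm, w.o.p.

$$\int_0^{\tau_*}|e_i|\le K^2L^9\sigma=\sqrt\sigma/L\qquad\text{for all }i.$$

Assume this event and (4), and now suppose that the label is $1$. For $i\notin S$ and for $i=1$,

$$|\hat u_i|\le2\sigma L+\tau_*\sigma^{3/2}+\sqrt\sigma/L\le\sqrt\sigma/2 .$$

For $i\in S\setminus\{1\}$, the difference $\ell-|\hat u_i|$ starts above $\gamma Z-2\sigma L$ and has derivative at least $-|e_i|$. Hence, on $[0,\tau_*]$,

$$|\hat u_i|\le\ell_i-\sqrt\sigma/2\quad(i\ne1),\qquad|\hat u_1|\le\sqrt\sigma/2.\tag{11}$$

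*Step 3: feature 1 escapes.* Write $v=rw$, where $r(0)$ is the norm of the projected seed view and $\dot r=r\kappa(1-\kappa)\sum_j\pi_ju_j^2$. This removes the projection in (8). Change time by $d\tau=\kappa(1-\kappa)\Omega r^{-2}dt$, and put $\bar u_j=\langle M_j,v\rangle$. While Lemma 5(a) applies and $r\le N$,

$$v'=\sum_j\bar u_j^3\big(1+\tilde O(u_j^2)\big)M_j+O(N^{-20}).$$

Let $c(0)=Z$, and let $c'$ be the coefficient of $M_1$ in this sum. Put $E=v-\hat v-cM_1$, so that $|E(0)|\le3\sigma L$ by (4). Stop as soon as $\tau=\tau_*$, or $c=p^{2/5}$, or $|E|=\sqrt\sigma/4$.

Before stopping, $|\bar u_j-\hat u_j|\le\mu c+|E|\le\sqrt\sigma/2$ for $j\ne1$. By (11), no clipping occurs, so $\bar u_j^3=T_j(\bar u_j)$. Also, $r$ is within polylogarithmic factors of $\sqrt p$. Thus $u_j=\tilde O(p^{-1/2})$ for $j\ne1$ and $u_1=\tilde O(p^{-1/10})$, so Lemma 5(a) does apply.

Since $|\bar u_1-c|\le\sqrt\sigma=o(\gamma Z)$, we have $c'\ge(1-\gamma)c^3$. Solutions of this inequality blow up by time $\tau_*$, so we stop before $\tau_*$. The inequality also gives $\int c\,d\tau\le2/Z\le2L$. Finally,

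$$E'=M\operatorname{diag}(h)M^\top(E+cM_1)+\tilde O(p^{-1/2}).$$

Apply (9) to the term in $E$, and (10) with $i=1$ to the term in $c$. Grönwall's inequality gives

$$|E|\le2L^6\big(3\sigma L+8K^2\sigma L+\tilde O(p^{-1/2})\big)<\sqrt\sigma/4 .$$

We therefore stop because $c=p^{2/5}$. At that moment, $u_1\ge2p^{-1/8}$ and $u_j=\tilde O(p^{-1/2})$ for $j\neq1$.

*Step 4: convergence.* Now change time by $d\tau=\kappa(1-\kappa)\pi_1dt$. While $u_1\ge p^{-1/8}$ and $|u_j|\le p^{-1/3}$ for $j\neq1$, Lemma 5(b) and (8) give

$$w'=u_1P_wM_1+e,\qquad|e|=\tilde O(p^{-2/3}u_1^{-2})\le\tilde O(p^{-5/12}).$$

Hence $u_1'=u_1(1-u_1^2)\pm|e|$ and $u_j'=-u_1^2u_j\pm(\mu+|e|)$. So $u_1$ increases to $\frac12$ in time $O(L)$ and stays at least $\frac12$. Meanwhile $u_j=\tilde O(p^{-5/12})$ at all times, so both conditions persist.

From then on, $w^\perp=w-u_1M_1$ satisfies $(w^\perp)'=-u_1^2w^\perp+\tilde O(p^{-2/3})$. This gives the stated accuracy after a further time $O(L)$. Both changes of time have $d\tau/dt\ge N^{-403}$, so the total original time is below $N^{404}$. ∎

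### B.5 Proofs of Theorems 2 and 3

**Proof of Theorem 2.** By Lemma 1, each successive seed has label $j$ with conditional probability at least $(1-e^{-k}-o(1))/d$. The probability that some label never occurs is therefore at most

$$d\exp\big(-m(1-e^{-k}-o(1))/d\big)+o(1)=o(1).$$

By Lemmas 2, 4 and 6, with probability $1-o(1)$ every neuron with label $j$ ends within $\tilde O(\nu)$ of $\pm M_j$.

Such a neuron has $|u_i|\le\mu+\tilde O(\nu)=\tilde O(\nu)$ for $i\ne j$. By (2), its preactivation on a fresh sample is $\varsigma_jz_j+\tilde O(\nu)$ w.o.p. The error is less than $b$, which gives the claims about $h$. ∎

**Proof of Theorem 3.** All seeds are regular w.o.p. By Lemmas 2 and 4, it suffices to find an index that is not a candidate of any seed.

By Lemma 1(b) and rejection sampling, with probability $1-o(1)$ we can realize the seeds as a subsequence of $\lfloor(1-\varepsilon/2)d\log d\rfloor$ independent draws. Let $n_1,n_2,\dots$ be the sizes of the candidate sets of these draws. By Lemma 1(a) and Markov's inequality, $\sum n_i\le(1-\varepsilon/3)d\log d$ with probability $1-o(1)$. Also $\max n_i\le2k+L^2=o(d)$ w.o.p.

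Given their sizes, the candidate sets are independent and uniform. Each index is missed by all of them with probability

$$\prod_i(1-n_i/d)\ge d^{-1+\varepsilon/4}.$$

These events are pairwise negatively correlated. So the number of missed indices has mean at least $d^{\varepsilon/4}$ and variance at most its mean. Chebyshev's inequality completes the proof. ∎

## C TECHNICAL LEMMAS

**Lemma 7 (the smoothed activation).**

*(a) We have $|f(t)|\le|t|$. For $1\le r\le5$, both $f^{(r)}$ and $\psi^{(r)}$ are $\tilde O(\sigma^{1-r})$. On $|t|\le b/2$, the functions $f,\psi$ and these derivatives are negligible. On $|t|\ge3b/2$, the functions $\chi(t)-b\operatorname{sign}t$, $(1+|t|)f''(t)$ and $(1+|t|)f'''(t)$ are negligible. For $t\ge0$, we have $\frac13\min\{t,b\}\le\chi(t)\le2b$.*

*(b) We have $\psi'(0)=q_0^2$ and $\psi'(t)\ge q_0^2(1+\min\{t^2,\sigma^2\})$. On $[-\sigma,\sigma]$, we have $\psi'''\ge q_0^2$. For $1\le r\le4$, we have $|\psi^{(r+1)}|\le(L^2/\sigma)^r\psi'$ everywhere.*

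*Proof.* Let $\Phi$ be the standard normal distribution function and $B=b/\sigma=20\sqrt L$. Then

$$q(t)=\Phi(t/\sigma-B)+\Phi(-t/\sigma-B).$$

This function is even and increases in $|t|$, so $|f(t)|\le|t|q(t)$. Mills' inequality for $|t|\le b$, and Gaussian decay beyond $b$, give for $1\le r\le5$

$$(1+|t|/b)\,|q^{(r)}(t)|=O\big((B/\sigma)^r\big)\,q(t).\tag{12}$$

By the Leibniz rule, $|\psi^{(r+1)}|=O(B^{r+2}\sigma^{-r})q^2$ for $0\le r\le4$. Also $\psi'=q^2+fq'\ge q^2$. These facts give all the stated upper bounds on derivatives.

The negligibility claims follow from the factor $e^{-B^2/8}=N^{-50}$ in the Gaussian tail at distance $b/2$ from the threshold. For $t\ge0$, we have $t\ge\chi(t)\ge t-f(t)=\int_0^t(1-q)$, and $q\le2/3$ on $[0,b]$. Together with the estimate for $t\ge3b/2$, this gives the bounds on $\chi$.

On $[-\sigma,\sigma]$, direct differentiation gives $q''\ge(B-1)^2\sigma^{-2}q\ge2q_0$ and $q''''>0$. The first inequality gives $q(t)\ge q_0(1+\min\{t^2,\sigma^2\})$. The second gives $fq'''\ge0$ on that interval, so $\psi'''=fq'''+4qq''+3(q')^2\ge q_0^2$ there. ∎

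**Lemma 8 (exact gradient).** *For Gaussian amplitudes, put $Q=\mathbb E\psi'(y)$ and*

$$\pi_j=\mathbb E\big[\psi'(y_{-j}+\zeta u_j)-\psi'(y_{-j})\big]=\frac{u_j^2}2\int_0^1\mathbb E\psi'''(y_{-j}+\sqrt\tau\,\zeta u_j)\,d\tau.\tag{13}$$

*Then*

$$\mathbb E[\psi(y)x]=Q\Sigma w+\kappa(1-\kappa)\sum_j\pi_ju_jM_j .$$

*Proof.* The second equality in (13) is the heat equation. Conditioning on $s_j$ shows that $\mathbb E\psi'(y_{-j}+\zeta u_j)=Q+(1-\kappa)\pi_j$. Gaussian integration by parts therefore gives

$$\mathbb E[\psi(y)z_j]=\kappa u_j\big(Q+(1-\kappa)\pi_j\big),\qquad\mathbb E[\psi(y)\xi]=Q\Sigma_0w .$$

Multiply the first identity by $M_j$, sum over $j$, and add the second. ∎
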